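# Faithful online tracking of generalized Nash equilibrium on physical networks

Claude

*Autonomous unpublished manuscript*

### The minimax error when prosumers look ahead

**Abstract**

Measurement-feedback algorithms track a generalized Nash equilibrium (GNE) by turning measured network states into prices. A forward-looking player can move these measurements, and hence future prices, to its own advantage. We determine how accurately a GNE can be tracked when such manipulation must not pay. We consider strongly monotone games with unknown costs, affine network constraints, an $L$-Lipschitz equilibrium map, Gaussian loads and noise, and a known common discount factor $\gamma\ge1/2$. The operator uses capped linear prices and no side payments. We construct a randomized price law under which price taking is an exact subgame-perfect equilibrium, and a dominant strategy if costs are separable. When a relative gain $\varepsilon\in[0,10^{-4}]$ from manipulation is tolerated, the minimax asymptotic mean-square error on a worst-case network is, up to universal constants,

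$$L^2\Big(\operatorname{tr}P+\frac1{1-\gamma}\sum_k\min\{k,\ln(1/\varepsilon)\}\,\sigma_k^2\Big).$$

Here $P$ is the Kalman prediction covariance and $\sigma_1^2\ge\sigma_2^2\ge\cdots$ are the eigenvalues of the covariance that bounds the load drift. The lower bound covers all nonlinear and randomized laws driven by measurements. For $\varepsilon=0$ it also covers laws that observe every trade.

**Keywords:** Generalized Nash equilibrium, Feedback-based optimization, Incentive compatibility, State estimation, Minimax tracking error

## 1 Introduction

### 1.1 Background

Su et al. [1] run a resource sharing market as a feedback loop. An operator measures the physical network, applies a Kalman filter, and updates the prices of the network constraints. Prosumers adjust their trades to these prices, and the trades follow a GNE that moves with the loads.

These prosumers are selfish within a time slot but obedient across slots. Closing the loop puts the two properties in conflict. Today's trade enters the measurements that determine tomorrow's prices, so a prosumer who cares about tomorrow has a reason to distort it. A tracking guarantee describes a market only if the participants are willing to follow the algorithm. An algorithm with this property is called *faithful* [5, 6].

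This paper asks whether prices alone can track a moving GNE faithfully, and how much accuracy this costs.

### 1.2 Related works

#### 1.2.1 GNE tracking via measurement feedback

Reference [2] combined dynamic state estimation with feedback optimization, and reference [1] carried this design to a networked game. Reference [3] developed feedback equilibrium seeking for dynamic plants. Reference [4] obtained linear convergence and tracking bounds under full-row-rank equality constraints. All of these assume that the agents execute the prescribed updates.

#### 1.2.2 Algorithms with strategic participants

Dual price updates are known to be manipulable [6, 9]. One remedy is to add Groves payments [5, 6], which changes the settlement rule.

A second remedy is to react slowly to participants who discount the future [7–9]. Reference [8] showed that a feedback delay logarithmic in $1/\varepsilon$ induces $\varepsilon$-best responses. Reference [9] combined lazy dual updates, exploration and auction payments to obtain near-truthful reports of independent values. In our setting, delay alone gives an error term of order $\ln(1/\varepsilon)\sum_k\sigma_k^2/(1-\gamma)$, which diverges as $\varepsilon\to0$.

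A third remedy is a quota on decisions [10]. Frankel [11] introduced *discounted quotas*, which fix the expected discounted number of uses of each action. Our law imposes such a quota on prices, and that idea is his. Tracking requires more: the remaining quota must stay concentrated near an unpredictable moving target forever. We construct such a quota and show that its concentration is of optimal order. The volume counting in our proofs is in the spirit of data-rate theorems [12], and the deviations we use are forms of signal jamming [13].

### 1.3 Contributions

With $\ln(1/0)=\infty$, put

$$\mathcal E_\varepsilon=\operatorname{tr}P+\frac1{1-\gamma}\sum_{k=1}^p\min\{k,\ln(1/\varepsilon)\}\,\sigma_k^2. \tag{1}$$

Under the assumptions of Section 2, with $\gamma\ge1/2$ and $\varepsilon\le10^{-4}$, there are two contributions.

1. **Algorithm.** We give an $\varepsilon$-faithful price law with asymptotic mean-square error at most $CL^2\mathcal E_\varepsilon$. It observes neither costs nor trades, and needs no potential function or rank condition on the constraints. For $\varepsilon=0$, no prosumer gains by deviating, even with full knowledge of future loads and noise.

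2. **Matching lower bound.** For every drift covariance and sensor model there is a network on which no $\varepsilon$-faithful measurement law does better than $cL^2\mathcal E_\varepsilon$. For $\varepsilon=0$ this persists when trades are metered. It also holds for dominant-strategy measurement laws in separable markets.

Thus exact faithfulness costs as much as seeing the $k$th principal component of the load $k$ planning horizons late, where one horizon is $1/(1-\gamma)$ slots. To our knowledge, neither exactly faithful tracking of this generality nor its minimax error was known.

The results concern the steady state. Our law learns the market on a price grid of exponential size, and we make no claim of computational efficiency or a short transient.

### 1.4 Organization

Section 2 sets up the model and Section 3 gives the algorithm. Section 4 proves the upper and lower bounds. Section 5 treats distribution networks, and Section 6 concludes.

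*Notations:* $\|\cdot\|$ is the Euclidean or induced norm, and $[\cdot]_\Omega$ is the projection onto $\Omega$. We write $a\vee b=\max\{a,b\}$ and $\|\nu-\nu'\|_{TV}=\sup_A|\nu(A)-\nu'(A)|$. The letters $c,C$ denote positive universal constants that may change between lines.

## 2 Networked game with forward-looking prosumers

### 2.1 Resource sharing market and its GNE

In slot $t=0,1,\dots$, prosumer $i\in\{1,\dots,n\}$ chooses a trade $x_{i,t}\in\mathcal X_i\subset\mathbb R^{n_i}$. As in [1], the state, the $m$ network constraints and the measurement are

$$z_t=B''x_t+g_t\in\mathbb R^p,\qquad B'z_t\le h,\qquad y_t=Hz_t+\omega_t,$$

where $g_t$ represents the loads. Let $B=B'B''$, and let $B_i$ be its columns belonging to prosumer $i$. The operator posts a price $\lambda\in\Lambda=[0,\bar\lambda]^m$, and prosumer $i$ incurs the cost

$$J_i(x,\lambda)=f_i(x)+\lambda^TB_ix_i.$$

We call $(B',B'',h)$ a *network* and $(f_i,\mathcal X_i)_i$ a *market*. A market is *separable* if each $f_i$ depends only on $x_i$.

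**Assumption A1:** Each $\mathcal X_i$ is nonempty, closed and convex. Each $f_i$ is continuous, and is convex and differentiable in $x_i$. The pseudo-gradient $F=\operatorname{col}\{\nabla_{x_i}f_i\}$ is continuous and $\mu$-strongly monotone.

The game with costs $J_i(\cdot,\lambda)$ then has a unique Nash equilibrium $x(\lambda)$ [14, Thm. 2.3.3]. Adding the variational inequalities at two prices gives

$$\mu\|x(\lambda)-x(\lambda')\|^2\le\langle B(x(\lambda)-x(\lambda')),\lambda'-\lambda\rangle. \tag{2}$$

In particular, $x(\cdot)$ is $\|B\|/\mu$-Lipschitz.

Let $r(\lambda,g)=Bx(\lambda)+B'g-h$. A price $\lambda^*\in\Lambda$ *clears* the load $g$ if $\langle r(\lambda^*,g),\lambda-\lambda^*\rangle\le0$ for all $\lambda\in\Lambda$. The tracking target is $x^*(g)=x(\lambda^*)$.

By the KKT conditions, this is the common-multiplier GNE of [1] whenever that GNE has a multiplier in $\Lambda$. The cap $\bar\lambda$ keeps the target defined when a Gaussian load makes the constraints infeasible.

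**Proposition 1** *Suppose Assumption A1 holds. A clearing price exists, $x^*(g)$ does not depend on its choice, and for all $\lambda\in\Lambda$,*

$$\mu\|x(\lambda)-x^*(g)\|^2\le\max_{\lambda'\in\Lambda}\langle r(\lambda,g),\lambda'-\lambda\rangle. \tag{3}$$

*If $F$ is affine and the $\mathcal X_i$ are polyhedra, then $x^*$ is Lipschitz.*

*Proof.* Brouwer's theorem applied to $\lambda\mapsto[\lambda+r(\lambda,g)]_\Lambda$ gives a clearing price. By (2), the left side of (3) is at most

$$\langle r(\lambda,g),\lambda^*-\lambda\rangle+\langle r(\lambda^*,g),\lambda-\lambda^*\rangle,$$

and the second term is nonpositive. This proves (3). Taking $\lambda$ to be another clearing price proves uniqueness. In the polyhedral case the graph of $x^*$ is a finite union of polyhedra. Hence $x^*$ is affine on each of finitely many closed polyhedra covering $\mathbb R^p$, and so it is Lipschitz. □

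The next assumption therefore holds, for some $L$, in the market of [1].

**Assumption A2:** The map $x^*$ is $L$-Lipschitz.

### 2.2 Loads and measurements

**Assumption A3:**

1. $H$ has full column rank. The $\omega_t$ are independent $\mathcal N(0,\Sigma_y)$ vectors, independent of the loads, and $\Sigma_y\succ0$.
2. The load process is Gaussian with centered increments. For a given $\Sigma\succ0$ and all finite sequences of vectors $u_t$,
$$\operatorname{Var}\sum_t\langle u_t,g_t-g_{t-1}\rangle\le\sum_tu_t^T\Sigma u_t.$$

This includes the random walk of [1]. It also includes the stationary loads

$$g_t=\beta g_{t-1}+\beta'\Sigma^{1/2}\xi_t,\qquad 0<\beta<1,\quad\beta'=(1+\beta)/2, \tag{4}$$

with independent standard Gaussian $\xi_t$, because $\beta'|1-e^{\mathrm i\vartheta}|\le|1-\beta e^{\mathrm i\vartheta}|$ at every frequency $\vartheta$.

We rotate the state coordinates so that $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)$ with $\sigma_1\ge\dots\ge\sigma_p$. The steady-state Kalman predictor for the random walk has covariance $P\succ0$ and gain $K$ determined by

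$$K=PH^T(HPH^T+\Sigma_y)^{-1},\qquad K(HPH^T+\Sigma_y)K^T=\Sigma. \tag{5}$$

The matrix $I-KH$ is Schur stable [15].

### 2.3 Faithful price laws

The operator commits to a law. A *measurement law* selects $\lambda_t$ from past measurements and independent random seeds, one new seed per slot. A *metered law* may also use all past trades, as the operator in [1] does. A law may depend on the network and on $\bar\lambda,\mu,L,H,\Sigma,\Sigma_y,\gamma,\varepsilon$.

Prosumer $i$ *obeys* if it plays $x_i(\lambda_t)$, its equilibrium trade at the posted price. This replaces the single gradient step of [1], which even a myopic prosumer need not find optimal. Put

$$J_i^\circ(\lambda)=J_i(x(\lambda),\lambda),\qquad\Delta_i=\max_\Lambda J_i^\circ-\min_\Lambda J_i^\circ.$$

A strategy may depend on all past trades, all seeds drawn so far, and the entire sequences $(g_t)$ and $(\omega_t)$.

**Definition 1** *A law is $\varepsilon$-faithful in a market if the following holds for every realization of loads and noise, every history ending with the posting of some $\lambda_t$, and every $i$. When the others obey, no strategy of prosumer $i$ lowers*

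$$(1-\gamma)\,\mathbb E\sum_{u\ge t}\gamma^{u-t}J_i(x_u,\lambda_u)$$

*by more than $\varepsilon\Delta_i$ compared with obeying. Obedience is dominant if this holds with $\varepsilon=0$ whatever strategies the others use.*

For $\varepsilon=0$, obedience is thus a subgame-perfect equilibrium for every realization. The tracking error under obedience is

$$\operatorname{Err}=\limsup_{t\to\infty}\mathbb E\|x_t-x^*(g_t)\|^2.$$

Throughout, $1/2\le\gamma<1$, $0\le\varepsilon\le10^{-4}$ and $N=\lceil1/(1-\gamma)\rceil$. We use the elementary bounds

$$\gamma^{N-1}\ge1/4,\qquad1/8\le\gamma^N\le1/e. \tag{6}$$

## 3 Faithful GNE tracking algorithm

The operator draws a *scenario*, consisting of a market model and a load, and posts a price that approximately clears it. Section 3.1 estimates the true scenario. Section 3.2 builds a lottery around the estimate.

### 3.1 Estimation via measurement feedback

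Fix a small $\eta\in(0,1)$. Let $\Lambda_\eta\subset\Lambda$ be a product grid of mesh at most $\eta$ that contains the vertices of $\Lambda$. Define

$$\Psi(\lambda)=B''(x(\lambda)-x(0)),\qquad w_t=g_t+B''x(0).$$

Under obedience, $z_t=\Psi(\lambda_t)+w_t$.

*Models.* By (2), $\|\Psi\|\le\|B''\|\|B\|\sqrt m\,\bar\lambda/\mu$. Choose an $\eta$-net $\psi_1,\dots,\psi_M$, in the supremum norm, of the maps $\Lambda_\eta\to\mathbb R^p$ with this bound. For a scenario $(j,w)$, let $\lambda^{(j)}(w)$ be the first minimizer over $\Lambda_\eta$ of $G_{\psi_j}(\cdot,w)$, where

$$G_\psi(\lambda,w)=\max_{\lambda'\in\Lambda}\langle B'(\psi(\lambda)+w)-h,\lambda'-\lambda\rangle.$$

*Probes.* Each slot is independently a probe with probability $\eta$, in which case a uniformly random grid price is posted. Let $\chi_t(\lambda)$ indicate a probe at price $0$ in slot $t-1$ followed by a probe at $\lambda$ in slot $t$. Its mean is $\bar\chi=(\eta/|\Lambda_\eta|)^2$. With $H^+=(H^TH)^{-1}H^T$, set

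$$\widehat\Psi_T(\lambda)=\frac1{\bar\chi T}\sum_{t=1}^T\chi_t(\lambda)H^+(y_t-y_{t-1}). \tag{7}$$

Let $j_t$ index the net element nearest to $\widehat\Psi_T$, where $T$ is the largest power of two below $t$. Put $j_t=1$ for $t\le1$.

*Filter and rate limiter.* Set

$$D=2N\lceil\ln(1/\varepsilon)\rceil,\qquad d_k=\min\{2Nk,D\},\qquad v_k=\sigma_k/\sqrt{d_k}\qquad(1\le k\le p),$$

so that $D=\infty$ when $\varepsilon=0$. Starting from $\widehat w_0=0$ and $\bar w_t=0$ for $t\le0$, update

$$\widehat w_{t+1}=\widehat w_t+K\big(y_t-H\psi_{j_t}(\lambda_t)-H\widehat w_t\big), \tag{8a}$$

$$\bar w_{k,t+1}=\bar w_{k,t}+[\widehat w_{k,t+1}-\bar w_{k,t}]_{[-v_k,v_k]}. \tag{8b}$$

Whatever the prosumers do, $(j_t,\bar w_t)$ is known before slot $t$, and coordinate $k$ of $\bar w_t$ moves by at most $v_k$ per slot.

### 3.2 Scenario lottery

For each future date, the operator keeps a set of scenarios that shrinks as the date approaches. A scenario ruled out $s$ slots ahead enters today's lottery with its present value $\gamma^s$. Measurements then affect when a scenario is used, but not its total discounted weight.

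Choose an integer $d_0$ with $8M\gamma^{d_0/4}\le\eta$, and with $d_0\ge D$ if $D<\infty$. For a date $\tau$ and an integer lead $0\le s\le D$, define

$$S_\tau^s=I_\tau^s\times\big\{w:\ |w_k-\bar w_{k,\tau-(s\vee d_k)}|\le v_k(s\vee d_k)\text{ for all }k\big\}.$$

Here $I_\tau^s=\{j_{\tau-d_0}\}$ if $s\le d_0$, and $I_\tau^s=\{1,\dots,M\}$ otherwise. The set $S_\tau^s$ is known before slot $\tau-s$, and the rate limit gives $S_\tau^s\subset S_\tau^{s+1}$.

We use counting measure times Lebesgue measure, normalized so that $S_\tau^0$ has volume one. The volume of $S_\tau^s$ is then the deterministic number

$$V_s=M^{\mathbf 1\{s>d_0\}}\prod_{k=1}^p(1\vee s/d_k).$$

The lottery in slot $t$ has density

$$\rho_t=\frac1Z\Big(\mathbf 1_{S_t^0}+\sum_{0\le s<D}\gamma^s\,\mathbf 1_{S_{t+s}^{s+1}\setminus S_{t+s}^s}\Big),\qquad Z=1+\sum_{0\le s<D}\gamma^s(V_{s+1}-V_s). \tag{9}$$

---

**Algorithm 1** Faithful GNE tracking

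For each slot $t=0,1,\dots$

**S1:** The operator draws a scenario $(j,w)$ from $\rho_t$.

**S2:** With probability $\eta$ it posts a probe price. Otherwise it posts $\lambda_t=\lambda^{(j)}(w)$.

**S3:** The prosumers trade, and prosumer $i$ pays $\lambda_t^TB_ix_{i,t}$.

**S4:** The operator measures $y_t$ and updates $j_{t+1},\widehat w_{t+1},\bar w_{t+1}$ by (7) and (8).

---

## 4 Performance analysis

We prove faithfulness, bound the tracking error, and then show that no faithful law improves on it in the worst case.

### 4.1 Faithfulness

**Lemma 1** *The constant $Z$ is finite. After any history, a draw $(j,w)$ from $\rho_t$ satisfies*

$$\mathbb E\|w-\bar w_t\|^2\le C\sum_kd_k\sigma_k^2,\qquad\mathbb P\big(j\notin\{j_{t-d_0},\dots,j_t\}\big)\le\eta.$$

*Proof.* Let $s\le D$ and $a=s/(2N)$. A factor $s/d_k$ that exceeds one equals $a/k$. By (6),

$$\prod_k(1\vee s/d_k)\le\max_{l\ge0}\frac{a^l}{l!}\le e^a\le\gamma^{-s/2}. \tag{10}$$

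Since $M\le\gamma^{-d_0/4}$, we get $V_s\le\gamma^{-3s/4}$, and so $1\le Z<\infty$.

View (9) as a mixture. Put $\ell=0$ for its first component and $\ell=s+1$ for the component with index $s$. Set $V_u=V_D$ for $u>D$. Summation by parts gives

$$\mathbb P(\ell>s)\le\sum_{u\ge s}\gamma^u(V_{u+1}-V_u)\le(1-\gamma)\sum_{u\ge s}\gamma^uV_{u+1}\le8\gamma^{s/4}.$$

Hence $\mathbb E\ell^2\le CN^2$ and $\mathbb P(\ell>d_0)\le\eta$. The latter proves the claim about $j$.

In coordinate $k$, the draw lies in an interval of half-width $v_k(\ell\vee d_k)$ centered at $\bar w_{k,u}$ for some $u\in[t-d_k,t]$. Thus $|w_k-\bar w_{k,t}|\le v_k(2d_k+\ell)$. The first claim follows from $d_k\ge2N$ and $v_k^2d_k^2=d_k\sigma_k^2$. □

**Lemma 2** *For every sequence of measurements and seeds, and every $t\ge0$,*

$$(1-\gamma)\sum_{u>t}\gamma^{u-t}\rho_u=\alpha_t+\alpha_t',$$

*where $\alpha_t\ge0$ is determined before slot $t$, and $\alpha_t'\ge0$ has a deterministic integral of at most $\varepsilon$.*

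*Proof.* Group the terms of (9) by their date $\tau=u+s$. The condition $u>t$ means $s<\tau-t$, and the nested sets telescope:

$$Z\sum_{u>t}\gamma^u\rho_u=\sum_{\tau>t}\gamma^\tau\Big(\mathbf 1_{S_\tau^0}+\sum_{s<\min\{D,\tau-t\}}\big(\mathbf 1_{S_\tau^{s+1}}-\mathbf 1_{S_\tau^s}\big)\Big)=\sum_{\tau>t}\gamma^\tau\,\mathbf 1_{S_\tau^{\min\{D,\tau-t\}}}.$$

Multiply by $(1-\gamma)\gamma^{-t}/Z$. The terms with $\tau\le t+D$ involve the sets $S_\tau^{\tau-t}$, which are known before slot $t$. They form $\alpha_t$. If $D=\infty$, nothing remains. Otherwise, by (10) and $d_0\ge D$, the remainder has integral $\gamma^{D+1}V_D/Z\le\gamma^{D/2}\le\varepsilon$. □

**Theorem 1** *Algorithm 1 is $\varepsilon$-faithful in every market satisfying Assumption A1. If $\varepsilon=0$ and the market is separable, then obedience is dominant, all prosumers obey almost surely in every Nash equilibrium, and no coalition can lower the expected discounted cost of any member.*

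*Proof.* Fix a realization and a history ending with $\lambda_t$. When the others obey, prosumer $i$ incurs at least $J_i^\circ(\lambda_u)$ in each slot $u\ge t$, with equality if it obeys.

Let $\Phi(j,w)=J_i^\circ(\lambda^{(j)}(w))$, and let $\bar J$ be the average of $J_i^\circ$ over the grid. Conditioning on the past in each slot and using Lemma 2, we obtain under any strategies

$$(1-\gamma)\,\mathbb E\sum_{u>t}\gamma^{u-t}J_i^\circ(\lambda_u)=\gamma\eta\bar J+(1-\eta)\int\Phi\alpha_t+(1-\eta)\,\mathbb E\int\Phi\alpha_t'.$$

The first two terms do not depend on the strategies. The third varies by at most $\varepsilon\Delta_i$. This proves faithfulness.

In a separable market, the slot cost is at least $J_i^\circ(\lambda_u)$ whatever the others do. By strong convexity it is strictly larger unless $i$ obeys. For $\varepsilon=0$, the displayed sum does not depend on anyone's strategy. The remaining claims follow. □

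**Remark 1** Faithfulness holds from the first slot and does not require accurate estimates. A prosumer with a different discount factor $\gamma'$ gains at most $(\varepsilon+2|\gamma-\gamma'|/(1-\gamma))\Delta_i$, since the two geometric weight distributions are within $|\gamma-\gamma'|/(1-\gamma)$ in total variation. With coupled costs, the repeated game may also have other equilibria.

### 4.2 Error of online tracking

In this subsection Assumptions A1–A3 hold and all prosumers obey. The constants in $O(\eta)$ and $O(\sqrt\eta)$ depend only on the data known to the operator, and not on $\eta$. Call an index $j$ *good* if $\|\psi_j-\Psi\|\le3\eta$ on the grid.

**Lemma 3** *Almost surely, $j_t$ is good for all large $t$. For every good $j$, uniformly in $w$,*

$$\|x(\lambda^{(j)}(w))-x^*(w-B''x(0))\|^2=O(\eta).$$

*Proof.* When $\chi_t(\lambda)=1$,

$$H^+(y_t-y_{t-1})=\Psi(\lambda)+(g_t-g_{t-1})+H^+(\omega_t-\omega_{t-1}).$$

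The probes are independent of loads and noise. Given the probes, the last two terms contribute to the sum in (7) a centered vector whose variance is at most linear in $T$, by A3. The count $\sum_{t\le T}\chi_t$ has mean $\bar\chi T$ and variance at most $3T$. For fixed $\eta$, the mean-square error of $\widehat\Psi_T$ is therefore of order $1/T$. This is summable over powers of two, so $\widehat\Psi_T\to\Psi$ almost surely along them. Once the error is at most $\eta$, the nearest net element is good.

For the second claim, let $\lambda^*$ clear $g=w-B''x(0)$, and let $\lambda^\sharp$ be a nearest grid point. In each coordinate, either $\lambda^*$ is at an endpoint and agrees with $\lambda^\sharp$, or $r(\lambda^*,g)$ vanishes. Hence $\langle r(\lambda^*,g),\lambda'-\lambda^\sharp\rangle\le0$ for all $\lambda'\in\Lambda$. Since $\|r(\lambda^\sharp,g)-r(\lambda^*,g)\|=O(\eta)$, we get $G_\Psi(\lambda^\sharp,w)=O(\eta)$.

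On the grid, $|G_{\psi_j}-G_\Psi|=O(\eta)$. The minimizer $\lambda^{(j)}(w)$ thus satisfies $G_\Psi(\lambda^{(j)}(w),w)=O(\eta)$, and (3) finishes the proof. □

**Lemma 4** *There are random variables $Y_t$ with $\mathbb EY_t^2\le2\operatorname{tr}P+2\sum_kd_k\sigma_k^2$ such that $\|\bar w_t-w_t\|\le Y_t+O(\eta)$ with probability tending to one.*

*Proof.* Introduce the reference filter

$$w^\circ_{t+1}=w_t^\circ+K\big(H(w_t-w_t^\circ)+\omega_t\big),$$

with an independent initial error $w_0^\circ-w_0\sim\mathcal N(0,P)$. The difference $\widehat w_t-w_t^\circ$ satisfies a stable recursion with input $KH(\Psi-\psi_{j_t})(\lambda_t)$. By Lemma 3, it is $O(\eta)$ after an almost surely finite time $t_0$.

Equation (8b) gives $\bar w_{k,t}\ge\min\{\widehat w_{k,t},\bar w_{k,t-1}+v_k\}$. By induction,

$$\bar w_{k,t}\ge\min\Big\{\min_{t_0<u\le t}\big(\widehat w_{k,u}+v_k(t-u)\big),\ \bar w_{k,t_0}+v_k(t-t_0)\Big\},$$

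and a symmetric upper bound holds. Since $w_t^\circ/t\to0$ in probability, we have, with probability tending to one,

$$|\bar w_{k,t}-w^\circ_{k,t}|\le Y_{k,t}+O(\eta),\qquad Y_{k,t}:=\max_{0\le s\le t}\big(|w^\circ_{k,t}-w^\circ_{k,t-s}|-v_ks\big).$$

Take $Y_t=\|w_t^\circ-w_t\|+(\sum_kY_{k,t}^2)^{1/2}$.

Suppose first that the load is the random walk with increment covariance $\Sigma$. Then $w_t^\circ-w_t$ has covariance $P$. The innovations are independent, so by (5) the increments of $w^\circ$ are independent $\mathcal N(0,\Sigma)$ vectors. The exponential martingale inequality gives $\mathbb P(Y_{k,t}>a)\le2e^{-2v_ka/\sigma_k^2}$. Hence $\mathbb EY_{k,t}^2\le\sigma_k^4/v_k^2=d_k\sigma_k^2$.

In general, $\|w_t^\circ-w_t\|^2$ and $Y_{k,t}^2$ are convex functions of the load increments, the noise and the initial error. By A3, adding an independent centered Gaussian vector turns the first $t$ increments into those of the random walk. By Jensen's inequality this can only increase the two expectations. □

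**Theorem 2** *For sufficiently small $\eta$, depending only on the data known to the operator, Algorithm 1 satisfies $\operatorname{Err}\le CL^2\mathcal E_\varepsilon$ for all markets and loads satisfying Assumptions A1–A3.*

*Proof.* Consider the event that slot $t$ is not a probe, the drawn scenario $(j,w)$ has a good index, and the bound of Lemma 4 holds. By Lemmas 1, 3 and 4, it fails with probability at most $2\eta+o(1)$. On this event,

$$\|x_t-x^*(g_t)\|\le L\big(\|w-\bar w_t\|+Y_t\big)+O(\sqrt\eta).$$

Off this event, the error is at most $\|B\|\sqrt m\,\bar\lambda/\mu$. Therefore

$$\operatorname{Err}\le CL^2\Big(\operatorname{tr}P+\sum_kd_k\sigma_k^2\Big)+O(\eta).$$

Finally, $d_k\le8\min\{k,\ln(1/\varepsilon)\}/(1-\gamma)$, and we choose $\eta$ so that the last term is at most $L^2\mathcal E_\varepsilon$. □

### 4.3 Lower bound

Fix $H,\Sigma,\Sigma_y$. The *test network* has two prosumers with trades in $\mathbb R^p$, the state $z=x_1+x_2+g$, and the constraints $z\le0$ and $-z\le0$, with prices $\lambda^+$ and $\lambda^-$. The *test markets* are

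$$f_1=\tfrac12\|x_1-\theta\|^2+\varphi(x_2),\qquad f_2=\tfrac12\|x_2\|^2,$$

where $\theta\in\mathbb R^p$ and $\varphi$ is bounded and smooth.

Put $\widetilde g=2(\lambda^+-\lambda^-)$. Then $x(\lambda)=(\theta-\widetilde g/2,-\widetilde g/2)$, and the clearing value of $\widetilde g$ is $[\theta+g]_\Omega$ with $\Omega=[-2\bar\lambda,2\bar\lambda]^p$. So A1 and A2 hold with $\mu=1$ and $L^2=1/2$, and

$$\|x_t-x^*(g_t)\|^2=\tfrac12\|\widetilde g_t-[\theta+g_t]_\Omega\|^2. \tag{11}$$

Obedient play does not depend on $\varphi$.

The loads follow (4). Let $P_\beta$ be their steady-state Kalman prediction covariance. The stabilizing Riccati solution is continuous in its data, so we can fix $\beta$ close enough to one that

$$\beta'\beta^{pN}\ge0.9,\qquad\operatorname{tr}P_\beta\ge\tfrac12\operatorname{tr}P. \tag{12}$$

For obedient play in market $\theta$, define

$$\mathcal D^\theta=\limsup_t\mathbb E\|\widetilde g_t-\theta-g_t\|^2,\qquad\nu_t^\theta=(1-\gamma)\sum_{s\ge1}\gamma^{s-1}\operatorname{Law}(\widetilde g_{t+s}\mid g).$$

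Here $g$ is the entire load path, and $\nu_t=\nu_t^0$. The next lemma shows that faithfulness forces this discounted price distribution to be almost independent of future loads.

**Lemma 5** *In each case below there are measures $\bar\nu_t$ of mass at most one, depending only on $g_0,\dots,g_t$, for which $\delta^*=\limsup_t\mathbb E\|\nu_t-\bar\nu_t\|_{TV}$ has the stated bound.*

*(a) If a measurement law is $\varepsilon$-faithful in all test markets with $\theta=0$, then $\delta^*\le\varepsilon$.*

*(b) If a metered law is $0$-faithful in all test markets, then for any prescribed $\theta\ne0$ one can achieve $\delta^*\le8(\mathcal D^0+\mathcal D^\theta+2\mathbb E\|g_0\|^2)/\|\theta\|^2$.*

*(c) If a measurement law makes obedience dominant in all separable markets on the test network that satisfy A1 with $\mu=1$, then $\delta^*=0$.*

*Proof.* (a) Let the paths $g,g'$ agree through slot $t$ and satisfy $\sum_u\gamma^u\|g_u-g_u'\|^2<\infty$. When the true path is $g$, prosumer 1 can add $g_u'-g_u$ to its obedient trade in every slot $u>t$. The operator then sees exactly the measurements of obedient play under $g'$.

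Take $\varphi(-v/2)=A\varphi_0(v)$ with $0\le\varphi_0\le1$ smooth and $A>0$. All other discounted cost terms are finite and independent of $A$, and $\Delta_1\le A+\text{const}$. Apply Definition 1 in slot $t+1$, average over noise and obedient histories, divide by $A$, and let $A\to\infty$. This gives

$$\int\varphi_0\,d\nu_t(g)\le\int\varphi_0\,d\nu_t(g')+\varepsilon.$$

Hence $\|\nu_t(g)-\nu_t(g')\|_{TV}\le\varepsilon$. Averaging over an independent continuation $g'$ proves the claim with $\bar\nu_t=\mathbb E[\nu_t\mid g_0,\dots,g_t]$.

(b) In market $0$, prosumer 1 can add $\theta$ to its trade from slot $0$ on. This reproduces all trades and measurements of market $\theta$. The scaling argument in (a) gives $\nu_{-1}^0=\nu_{-1}^\theta$ for every load path.

Removing the terms for slots $0,\dots,t$ from this identity shows that $\nu_t^0-\nu_t^\theta$ depends only on $g_0,\dots,g_t$. Let $\bar\nu_t$ be its positive part. Then $\nu_t^0-\bar\nu_t$ is the minimum of the measures $\nu_t^0$ and $\nu_t^\theta$, so its mass is at most

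$$\nu_t^0\{\|v\|\ge\|\theta\|/2\}+\nu_t^\theta\{\|v-\theta\|\ge\|\theta\|/2\}.$$

Markov's inequality gives the bound.

(c) Give prosumer 1 the cost whose convex conjugate is $f_1^*=\frac14\|\cdot\|^2+\varphi_0$, where $\varphi_0$ is smooth, compactly supported, and has $\|\nabla^2\varphi_0\|\le1/4$. Then $\frac43I\preceq\nabla^2f_1\preceq4I$ and $J_1^\circ=-f_1^*(-\widetilde g/2)$.

Fix the noise and a history ending with $\lambda_t$. While prosumer 1 obeys, prosumer 2 can produce any state. Let $U(z,g)$ be the expected cost of an obedient prosumer 1 after slot $t$, discounted to slot $t$, when $z_t=z$ and prosumer 2 produces $z_u=g_u-\widetilde g_u$ for all $u>t$.

Prosumer 2 can aim at $z$ in slot $t$, and then steer along $g$ if prosumer 1 obeyed in that slot and along $g'$ otherwise. A one-slot deviation by $a\ne0$ costs prosumer 1 at most $2\|a\|^2$. Dominance therefore gives

$$U(z,g)\le U(z+a,g')+2\|a\|^2.$$

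This holds for all $z,a,g,g'$ with $a\ne0$, so also $U(z+a,g')\le U(z,g')+2\|a\|^2$. Letting $a\to0$ and exchanging the paths yields $U(z,g)=U(z,g')$.

Average this identity over the noise and the obedient histories of test market $0$, and subtract the identity for $\varphi_0=0$. Since $\varphi_0$ is arbitrary up to scale, $\nu_t(g)=\nu_t(g')$ whenever the paths agree through slot $t$. □

**Lemma 6** *Suppose measures $\bar\nu_t$ as in Lemma 5 satisfy $\delta^*\le\delta$, where $0<\delta\le10^{-4}$. Then*

$$\mathcal D^0\ge cN\sum_k\min\{k,\ln(1/\delta)\}\,\sigma_k^2.$$

*Proof.* Put $W_t=\Sigma^{-1/2}g_t$ and $e_t=\Sigma^{-1/2}(\widetilde g_t-g_t)$. The matrices $\mathbb Ee_te_t^T$ are bounded, so their time averages converge along a subsequence to a matrix $Q$. All time averages below are taken along this subsequence, and fixed time shifts do not affect them.

Let $q_1\le\dots\le q_p$ be the eigenvalues of $Q$. The trace rearrangement inequality gives

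$$\mathcal D^0\ge\operatorname{tr}(\Sigma Q)\ge\sum_k\sigma_k^2q_k. \tag{13}$$

*Step 1: $q_1\ge N/500$.* Let $u$ be a unit eigenvector for $q_1$, and define

$$\zeta=\frac1{\sqrt N}\sum_{l=1}^N\langle u,\xi_{t+l}\rangle,\qquad X_s=\frac{\langle u,W_{t+s}-W_t\rangle}{\sqrt N},\qquad\phi(v)=\sin\frac{\langle u,\Sigma^{-1/2}v-W_t\rangle}{\sqrt N}.$$

The standard Gaussian $\zeta$ is independent of $\int\phi\,d\bar\nu_t$. By the Cauchy–Schwarz inequality,

$$\Big|\mathbb E\Big[\zeta\int\phi\,d\nu_t\Big]\Big|\le2\big(\mathbb E\|\nu_t-\bar\nu_t\|_{TV}\big)^{1/2}.$$

Gaussian integration by parts gives $\mathbb E[\zeta\sin X_s]=\operatorname{Cov}(\zeta,X_s)\,e^{-\operatorname{Var}(X_s)/2}$. This is nonnegative for every $s$. For $s\le N$ it is at least $0.9e^{-1/2}s/N$, by (12) and A3. Using (6) and $1-\gamma\ge1/N$,

$$(1-\gamma)\sum_{s\ge1}\gamma^{s-1}\mathbb E[\zeta\sin X_s]\ge\frac{0.9e^{-1/2}}8>0.068.$$

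Also $|\phi(\widetilde g_{t+s})-\sin X_s|\le|\langle u,e_{t+s}\rangle|/\sqrt N$. Applying Cauchy–Schwarz and averaging over $t$, we obtain $0.068\le2\sqrt\delta+\sqrt{q_1/N}$. Hence $q_1\ge N/500$.

*Step 2: $q_k\ge ckN$ whenever $k\le p$ and $8^{-k}\ge20\delta$.* Let $\Pi$ project onto the first $k$ eigenvectors of $Q$. Set $s_0=kN$ and

$$\varrho^2=4k(q_k+N),\qquad A_t=\{v:\|\Pi(\Sigma^{-1/2}v-W_{t+s_0})\|\le\varrho\}.$$

For $s_0<s\le s_0+N$,

$$\mathbb E\|\Pi(\Sigma^{-1/2}\widetilde g_{t+s}-W_{t+s_0})\|^2\le2\mathbb E\|\Pi e_{t+s}\|^2+2kN.$$

The time average of the right side is at most $\varrho^2/2$. By Markov's inequality and (6), the time average of $\mathbb E\nu_t(A_t)$ is asymptotically at least

$$\tfrac12\gamma^{kN}(1-\gamma^N)\ge0.3\cdot8^{-k}.$$

On the other hand, condition on $g_0,\dots,g_t$. This fixes $\bar\nu_t$. By (12), the $k$-dimensional Gaussian $\Pi W_{t+s_0}$ has conditional covariance at least $(s_0/2)I$, so its density is at most $(\pi s_0)^{-k/2}$. A $k$-dimensional ball of radius $\varrho$ has volume at most $(2\pi e\varrho^2/k)^{k/2}$. Fubini's theorem gives

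$$\mathbb E\bar\nu_t(A_t)\le\Big(\frac{8e(q_k+N)}{kN}\Big)^{k/2}.$$

The right side must be at least $0.3\cdot8^{-k}-\delta\ge32^{-k}$. Thus $q_k+N\ge ckN$. Since $N\le500q_k$ by Step 1, the claim follows.

The condition $8^{-k}\ge20\delta$ holds up to $k=\lfloor\log_8(1/(20\delta))\rfloor\ge c\ln(1/\delta)$. As the $q_k$ are nondecreasing, $q_k\ge cN\min\{k,\ln(1/\delta)\}$ for every $k$. Substituting in (13) finishes the proof. □

**Theorem 3** *For the test network and the loads (4), (12), there is a price cap with the following property. Every law as in Lemma 5(a) has $\operatorname{Err}\ge c\,\mathcal E_\varepsilon$ in a test market with $\varphi=0$. Every law as in Lemma 5(b) or (c) has $\operatorname{Err}\ge c\,\mathcal E_0$ in such a market.*

*Proof.* Under obedience in a fixed market, trades are functions of prices. By induction, $\widetilde g_t$ is then a function of the seeds and of $Hg_u+\omega_u$ for $u<t$. Optimality of the Kalman predictor gives $\mathcal D^0\ge\operatorname{tr}P_\beta\ge\frac12\operatorname{tr}P$.

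Put $\varepsilon=0$ in cases (b) and (c). Let $\delta=\varepsilon$ if $\varepsilon>0$, and $\delta=\min\{10^{-4},e^{-p}\}$ otherwise. In cases (a) and (c), Lemmas 5 and 6 and the Kalman bound give $\mathcal D^0\ge c\,\mathcal E_\varepsilon$.

In case (b), fix $\theta$ with $\|\theta\|^2\ge16(\mathcal E_0+\mathbb E\|g_0\|^2)/\delta$. Either one of $\mathcal D^0,\mathcal D^\theta$ exceeds $\mathcal E_0$, or $\delta^*\le\delta$ and Lemma 6 applies. In both situations $\max\{\mathcal D^0,\mathcal D^\theta\}\ge c\,\mathcal E_0$.

None of these choices or constants depends on the cap. By (11), in each of the markets involved,

$$\mathcal D^\theta\le4\operatorname{Err}+2\,\mathbb E\|\theta+g_0-[\theta+g_0]_\Omega\|^2.$$

The last term tends to zero as $\bar\lambda\to\infty$, so a large enough cap completes the proof. □

### 4.4 Main result

For given $H,\Sigma,\Sigma_y,\gamma$, define the minimax error

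$$\mathcal R_\varepsilon=\sup_{\text{network},\,\bar\lambda,\,\mu,\,L}\ \ \inf_{\text{law}}\ \ \sup_{\text{market, loads}}\ \frac{\operatorname{Err}}{L^2}.$$

The inner supremum is over markets and loads satisfying A1–A3. The infimum is over measurement laws that are $\varepsilon$-faithful in all of these markets.

**Theorem 4** *There are universal constants $c,C>0$ such that, for every dimension $p$, all $H,\Sigma,\Sigma_y$ as in A3, all $\gamma\in[1/2,1)$ and all $\varepsilon\in[0,10^{-4}]$,*

$$c\,\mathcal E_\varepsilon\le\mathcal R_\varepsilon\le C\,\mathcal E_\varepsilon.$$

*For $\varepsilon=0$, the same bounds hold in each of two variants:*

1. *Metered laws are allowed.*
2. *Markets are separable, and the measurement law must make obedience dominant in every separable market satisfying A1.*

*Proof.* Theorems 1 and 2 give all three upper bounds. The three cases of Theorem 3 give the lower bounds. □

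**Remark 2** The lower bounds are worst-case statements. They use vector-valued trades and the stationary loads (4). Cases (a) and (b) of Lemma 5 use an externality $\varphi$, while case (c) needs none. No lower bound is claimed for metered laws with $\varepsilon>0$.

## 5 Illustrative example

### 5.1 Energy sharing in distribution networks

In the LinDistFlow model used in [1], $B''$ consists of columns of the resistance matrix $R\succ0$. Suppose the active loads at the $p$ buses drift independently with variance $\sigma^2$ per slot and the reactive loads are fixed. Then $\Sigma=\sigma^2R^2$, so the topology enters (1) through the spectrum of $R$.

On a uniform line feeder, $R_{jl}=r_0\min\{j,l\}$ has eigenvalues $r_0/\big(4\sin^2\frac{(2k-1)\pi}{4p+2}\big)$. Hence $\sigma_k/\sigma_1\le(\pi/2)^2(2k-1)^{-2}$, and

$$\sum_kk\sigma_k^2\le\sigma_1^2\Big(1+\frac{\pi^4}{16}\sum_{k\ge2}\frac k{(2k-1)^4}\Big)<1.25\,\sigma_1^2.$$

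So $\mathcal E_0\le1.25\,\mathcal E_\varepsilon$ for any number of buses: in the bound, exact faithfulness costs almost nothing more than approximate faithfulness.

On a uniform star, $R=r_0I$ and $\sum_kk\sigma_k^2=\frac{p+1}2\operatorname{tr}\Sigma$. Passing from a fixed $\varepsilon>0$ to $\varepsilon=0$ then multiplies the second term of (1) by a factor of order $p$.

### 5.2 Laws that are not faithful

An operator might give up faithfulness and accept whatever equilibrium results. If price errors are counted too, this does not remove the factor $1/(1-\gamma)$, even in the quadratic market of [1]. That market has scalar trades in compact intervals and, up to constants,

$$f_i=a_ix_i^2+b_ix_i-\Big(p^0-a_0\sum_lx_l\Big)x_i,\qquad a_i,a_0>0.$$

Let the loads follow (4) with $\Sigma=\sigma^2R^2$ and $\beta\ge\gamma$. Fix a prosumer $i$, at bus $i$, whose trade $x_i^*(g)$ is always interior. Its nodal price at the GNE is $-F_i(x^*)$, and its cost there is $J_i^*(g)=-(a_i+a_0)x_i^*(g)^2$. Put

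$$u_t=(x_t,B_i^T\lambda_t),\qquad u_t^*=\big(x^*(g_t),-F_i(x^*(g_t))\big),\qquad\Gamma=\frac d{d\delta}\mathbb EJ_i^*(g_0+\delta R_i)\Big|_{\delta=0}.$$

The number $\Gamma$ measures how much a fictitious injection at its own bus changes the prosumer's cost.

**Proposition 2** *Consider any measurement law and any Nash equilibrium in expected discounted costs whose trades depend only on past measurements and the seeds drawn so far. Suppose the trades of prosumer $i$ stay a fixed positive distance from their bounds. Then*

$$\limsup_t\mathbb E\|u_t-u_t^*\|^2\ge c_0\,\Gamma^2\min\Big\{1,\frac{\sigma^2}{1-\gamma}\Big\},$$

*where $c_0>0$ depends only on the market, the network and the cap.*

*Proof.* Fix $t\ge1$. Let prosumer $i$ add $\delta\beta^s$ to its prescribed trade in each slot $t+s$, which is feasible for small $|\delta|$. The effect on the measurements is the same as shifting $\xi_{i,t}$ by $\delta/(\beta'\sigma)$. With $\zeta_t=\xi_{i,t}/(\beta'\sigma)$, a Gaussian change of measure turns the first-order condition at $\delta=0$ into

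$$\sum_{s\ge0}\gamma^s\,\mathbb E[\zeta_tJ_i(u_{t+s})]+\sum_{s\ge0}(\gamma\beta)^s\,\mathbb E[\partial_{x_i}J_i(u_{t+s})]=0.$$

Differentiation is justified because trades and prices are bounded. The same change of measure gives $\mathbb E[\zeta_tJ_i(u^*_{t+s})]=\beta^s\Gamma$, and interiority gives $\partial_{x_i}J_i(u_t^*)=0$.

Let $\epsilon_t=J_i(u_t)-J_i(u_t^*)$, and let $\kappa^2$ be the limit superior in the statement. Let $C_0$ be a Lipschitz constant of $J_i$ and $\partial_{x_i}J_i$ on their compact domain. Up to vanishing boundary terms, the time average of $\sum_s\gamma^s\mathbb E[\zeta_t\epsilon_{t+s}]$ equals that of $\mathbb E[\epsilon_t\sum_{s<t}\gamma^s\zeta_{t-s}]$. Since the $\zeta_t$ are independent, Cauchy–Schwarz gives

$$\frac{|\Gamma|}{1-\gamma\beta}\le\frac{C_0\kappa}{\beta'\sigma\sqrt{1-\gamma^2}}+\frac{C_0\kappa}{1-\gamma\beta}.$$

Using $1-\gamma\beta\le1-\gamma^2$ and $\beta'\ge3/4$, we get $|\Gamma|\le C_0\kappa(1+2\sqrt{1-\gamma}/\sigma)$, which proves the claim. □

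## 6 Conclusion

Under Assumptions A1–A3 and a known common discount factor, a moving GNE can be tracked by posted prices that forward-looking prosumers have no reason to manipulate. The minimax error has two parts. The Kalman term shrinks as the sensors improve. The incentive term, $\sum_kk\sigma_k^2/(1-\gamma)$ for exact faithfulness, does not depend on the sensors and grows with the prosumers' patience.

It remains open whether the same error can be reached with polynomial computation and a short transient, and what exact faithfulness costs when discount factors differ between prosumers.
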